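\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calV}{\mathcal{V}}

\begin{document}
\title{High-Precision Solutions for M/M/$c$/Setup Queues in Time Polynomial in $\log c$, for Fixed Service and Setup Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The M/M/$c$/Setup queue is a basic model of a data center that switches idle servers off. Phung-Duc showed how to obtain its stationary distribution exactly in $O(c^2)$ arithmetic operations. We prove that the dependence on $c$ can be reduced exponentially if an arbitrarily small error $\varepsilon$ is allowed. For rational rates and any load below one, a deterministic algorithm computes a representation of the whole joint stationary distribution with $\ell^1$ error at most $\varepsilon$. The number of bit operations is polynomial in $\log c$, $\log(1/\varepsilon)$, the bit length of the rates and $\max(\alpha/\mu,\mu/\alpha)$, where $\mu$ is the service rate and $\alpha$ is the setup rate. The mean waiting time, the power consumption and the switching rate are obtained with relative error $\varepsilon$ within a bound of the same form. The main step is an estimate for the finite differences of all orders of the stationary distribution. The degree of the polynomial is large, and we make no claim about practical speed.
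\end{abstract}

\section{Introduction}
A data center can save power by switching off servers that have no work. The price is a setup time, during which a restarted server draws power and serves nobody. The M/M/$c$/Setup queue with the ON-OFF policy is the standard model of this trade-off. Since the model is meant for very large systems, a central question is how the cost of solving it grows with the number $c$ of servers.

Artalejo et al.~\cite{Artalejo} solve the variant in which one server at a time may be in setup. Gandhi et al.~\cite{Gandhi10} find a product form for the ON-OFF policy with infinitely many servers and propose approximations for finite $c$. The first exact analysis for finite $c$ is the recursive renewal reward method of~\cite{Gandhi14}. Phung-Duc~\cite{PhungDuc} derives the joint stationary distribution by generating functions and by matrix analytic methods, at a cost of $O(c^2)$ and $O(c^3)$ operations, respectively. Wider classes of chains with the same triangular structure are treated in~\cite{VanHoudt,Doroudi}. All these exact methods go through the possible numbers of active servers one by one, so their running time is exponential in the number of digits of $c$.

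The aim of this paper is to remove this exponential dependence. For fixed service and setup rates, we compute the joint stationary distribution to any accuracy in time polynomial in the length of the input and the number of correct digits (Theorem~\ref{main:thm}). The load may be any rational number below one. In particular, the result covers the regime of Halfin and Whitt~\cite{HalfinWhitt} and all heavier loads, where the limit on the number of servers matters. When the service and setup rates vary, the time is polynomial in the ratio of the larger to the smaller. To our knowledge, no algorithm with arbitrary precision and running time sublinear in $c$ was known for this model.

The reason for the speedup is that the stationary probabilities are very smooth as a function of the state. We bound their finite differences of every order (Theorem~\ref{smooth:thm}). It follows that a few polynomials of low degree describe the distribution with exponentially small error. These polynomials are found by least squares, and the required sums over the states are evaluated in closed form. There are three obstacles to smoothness. The number of active servers moves in only one direction away from the boundary. The total setup rate has a kink when the number of jobs equals $c$. Finally, this rate vanishes along both sides of the corner where the kink meets the boundary.

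Several ideas come from other areas. Polynomials on a geometrically graded mesh are the basis of the $hp$ finite element method~\cite{GuoBabuska}. Projection methods for stationary distributions are used by Dai and Harrison~\cite{DaiHarrison} for reflected Brownian motion. Kazeev and Schwab~\cite{KazeevSchwab} obtain compressed representations of stationary distributions for a class of reaction networks. Bounding all derivatives through weighted norms goes back to Morrey and Nirenberg~\cite{MorreyNirenberg}, arguing at a point where such a norm is attained is in the spirit of Simon~\cite{Simon}, and gradient bounds by coupling appear in Cranston~\cite{Cranston}. Other recent work on setup times concerns bounds up to constant factors for deterministic setups~\cite{Williams} and models with batch services~\cite{LeAnh}.

Section~\ref{model:sec} gives the model and the main theorem. Section~\ref{difference:sec} proves the smoothness estimate, and Section~\ref{ls:sec} turns it into an algorithm. Section~\ref{comparison:sec} compares the result with other approaches, Section~\ref{measures:sec} treats performance measures, and Section~\ref{conclusion:sec} concludes.

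\section{Model and Markov Chain}\label{model:sec}
\subsection{Model}
We use the model of~\cite{PhungDuc}. There are $c$ servers, Poisson arrivals of rate $\lambda$, exponential service times of rate $\mu$ and exponential setup times of rate $\alpha$. Each waiting job keeps one server in setup, as far as servers are available, and a setup that is no longer needed is cancelled. A server that completes a job and finds nobody waiting is switched off. We choose the time unit so that $\mu=1$, and we assume $0<\lambda<c$.

\subsection{Markov chain and notations}
Let $i$ be the number of busy servers and $j$ the number of jobs. The state space is
$\calS=\{(i,j);\ 0\le i\le c,\ j\ge i\}$, and $s(i,j)=\min(j,c)-i$ servers are in setup. The generator $Q$ has the transitions
\[
(i,j)\to
\begin{cases}
(i,j+1) & \text{at rate } \lambda,\\
(\min(i,j-1),\,j-1) & \text{at rate } i,\\
(i+1,j) & \text{at rate } \alpha s(i,j).
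\end{cases}
\]
We call $i$ the row and $j$ the column. The chain is irreducible and positive recurrent. Let $\pi=(\pi_{i,j})$ be its stationary distribution, and let $(C,N)$ have law $\pi$. Balancing the flows between adjacent columns and between adjacent rows gives
\begin{align}
\lambda\,\bbP(N=j-1)&=\sum_i i\,\pi_{i,j}, && j\ge1, \label{colcut:eq}\\
(i+1)\pi_{i+1,i+1}&=\alpha\sum_j s(i,j)\pi_{i,j}, && 0\le i<c. \label{rowcut:eq}
\end{align}
Throughout the paper,
\[
n=\lceil\sqrt\lambda\,\rceil,\qquad \kappa=\max(\alpha,1/\alpha).
\]
We write $x\lesssim y$ if $x$ is at most an absolute constant times $y$. The constants in $O(\cdot)$ are also absolute.

Except in Section~\ref{difference:sec}, $\lambda$ and $\alpha$ are rational, and $B\ge1$ is an integer such that $c$ and the numerators and denominators of $\lambda$ and $\alpha$ are at most $2^B$. A \emph{cell} is the intersection of $\calS$ with a product of two bounded intervals.

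\begin{thm}\label{main:thm}
There is a deterministic algorithm which, given $c$, positive rationals $\lambda<c$ and $\alpha$, and $\varepsilon\in\{2^{-1},2^{-2},\dots\}$, computes a function $p$ on $\calS$ with
\[
\sum_{(i,j)\in\calS}|p_{i,j}-\pi_{i,j}|\le\varepsilon
\]
in $(B+\kappa+\log(1/\varepsilon))^{O(1)}$ bit operations. The output consists of a list of disjoint cells, a polynomial with rational coefficients on each of them, and a geometric sequence on the tail of one row. Elsewhere $p$ is zero.
\end{thm}

\section{Finite Difference Approach}\label{difference:sec}
\subsection{Difference equations}
Put $\pi_{i,j}=0$ for $i<0$. For a function $f$ on $\{i\le c,\ j\ge i\}$ define
\begin{align*}
Af(i,j)&=f(i-1,j), & X&=A-1,\\
Ff(i,j)&=f(i-1,j-1), & Z&=F-1,\\
Yf(i,j)&=f(i,j+1)-f(i,j).
\end{align*}
These operators commute, they use no value outside the domain, and
\begin{equation}\label{Z:eq}
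Z=X-FY.
\end{equation}
For $j>i$ let $\Delta f(i,j)=Y^2f(i,j-1)$ and
\[
\calG f=\lambda\Delta f+(i-\lambda)Yf+wXf,\qquad w(i,j)=\alpha\min(j-i+1,\,c-i+1).
\]
For $i\ge0$, this is the generator of a walk that decreases $j$ at rate $\lambda$, increases $j$ at rate $i$, and decreases $i$ at rate $w$.

The balance equation at a state with $j>i$ is
\[
(\lambda+i+\alpha s(i,j))\pi_{i,j}=\lambda\pi_{i,j-1}+i\pi_{i,j+1}+w(i,j)\pi_{i-1,j},
\]
that is, $\calG\pi=-\alpha\pi$. It holds trivially for $i<0$. Write $u_{a,b}=X^aY^b\pi$. If $g$ is affine, then $X^a(gf)=gX^af+a(Xg)AX^{a-1}f$, and the analogous rules hold for $Y$ and $Z$. Hence, for $j>i$,
\begin{equation}\label{interior:eq}
\calG u_{a,b}=aAu_{a-1,b+1}-\alpha u_{a,b}-a\alpha Au_{a,b}-b\sigma\,u_{a+1,b-1}(i,j+1),
\end{equation}
provided that $w(i,\cdot)$ is affine on $\{j,\dots,j+b\}$. Here $\sigma=\alpha$ if $j<c$ and $\sigma=0$ otherwise. The proviso always holds for $b\le1$.

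The balance equation at $(i-1,i-1)$, $1\le i\le c$, is
\[
(\lambda+i-1)\pi_{i-1,i-1}=(i-1)\pi_{i-1,i}+\alpha\pi_{i-2,i-1}+i\pi_{i,i}.
\]
Equivalently,
\begin{equation}\label{boundary:eq}
i\,X\pi=(2i-1)FY\pi+(i-\lambda)F\pi+\alpha FA\pi\qquad\text{at the point }(i,i).
\end{equation}

We need one estimate for constant coefficients.

\begin{lem}\label{gradient:lem}
Let $\calG_0=\lambda\Delta+\omega X$ with a constant $\omega>0$, and let $\ell,h$ be positive integers with $h\ge\omega\ell^2/\lambda$. If $|f|\le K_1$ and $|\calG_0f|\le K_2$ on $[i-h,i]\times[j-\ell,j+1+\ell]$, then
\[
|Yf(i,j)|\le 5K_1/\ell+\ell K_2/\lambda .
\]
\end{lem}
\begin{proof}
Start two walks with generator $\calG_0$ at $(i,j)$ and $(i,j+1)$, with the same row process and independent column processes. Stop at the first time $\tau$ at which they meet, or one column is at distance $\ell$ from its initial value, or the row is $i-h$.

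The gap $G_t$ between the columns starts at $1$ and stays in $[0,2\ell+1]$. Both $G_t$ and $G_t^2-4\lambda t$ are martingales. Thus $4\lambda\bbE\tau=\bbE G_\tau^2-1\le2\ell$. Each column has mean square displacement $2\lambda\bbE\tau\le\ell$, and the row has mean displacement $\omega\bbE\tau\le h/(2\ell)$. By Markov's inequality, the walks fail to meet with probability at most $5/(2\ell)$. Dynkin's formula for the two walks gives $|Yf(i,j)|\le 2K_1\cdot5/(2\ell)+2K_2\bbE\tau$.
\end{proof}

\subsection{Differences of all orders}
The next theorem says that $\pi$ varies across rows on the scale of the distance to the last row. Across columns it varies at least as slowly on the left of the kink, and on the scale $n$ on the right.

\begin{thm}\label{smooth:thm}
There is an absolute constant $\Lambda_0$ with the following property. Let $\Lambda\ge\max(\Lambda_0,\kappa,(c-\lambda)/n)$. For $(i,j)\in\calS$ and integers $a,b\ge0$, put
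\[
d=c+1-i,\qquad P=\Lambda\,(1+d/n)\,(a+b+1).
\]
Then
\[
|X^aY^b\pi(i,j)|\le
\begin{cases}
P^{22(a+b)}\,d^{-a-b} & \text{if } j+b\le c,\\
P^{22(a+b)}\,d^{-a}\,n^{-b} & \text{if } j\ge c.
\end{cases}
\]
\end{thm}

\begin{proof}
Call the difference $u_{a,b}(i,j)$ \emph{admissible} if $b\le2$, or $j+b\le c$, or $j\ge c$. Give it the weight
\[
W=T^a\,U^{\min(b,2)}\,\widetilde U^{(b-2)^+},\qquad T=dP^{-22},\qquad U=nP^{-12},
\]
where $\widetilde U=PT$ if $j<c$ and $\widetilde U=U$ if $j\ge c$. Since $d\le Pn$,
\begin{equation}\label{scales:eq}
PT\le P^{-8}U .
\end{equation}
Let $M$ be the supremum of $W|u_{a,b}(i,j)|$ over all admissible differences. It suffices to prove that $M\le1$. We assume $M>1$ and derive $1\lesssim P^{-1/2}$ for some $P\ge\Lambda_0$, which is false when $\Lambda_0$ is large.

We have $W|u_{a,b}|\le(2U)^{a+b}$. So only differences with $a+b\ge1$ and $U>1/2$ matter, and these have bounded order. As $\pi_{i,j}\to0$ for $j\to\infty$, the supremum is attained. From now on $a,b,i,j,d,P,T,U$ denote the values at a maximizer, and $k=a+b\ge1$. From $U>1/2$ we get $n>P^{12}/2$, and so $n^2/4\le\lambda\le n^2$.

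Consider a row $i'$ with
\begin{equation}\label{window:eq}
0\le i-i'\le(n+d)/P
\end{equation}
and an order $a'+b'\le k+1$. The corresponding parameters satisfy $d'\ge d$ and $P'\le P(1+1/(k+1))^2$. The weight is nondecreasing in $d'$ and contains $P'$ to a power between $-22(k+1)$ and $0$. Hence it is at least $e^{-44}$ times the weight computed with $d$ and $P$. Every such admissible difference therefore satisfies
\begin{equation}\label{local:eq}
|u_{a',b'}(i',j')|\lesssim M\,T^{-a'}U^{-\min(b',2)}\widetilde U^{-(b'-2)^+},
\end{equation}
where $\widetilde U$ is $PT$ or $U$ according as $j'<c$ or $j'\ge c$. Moreover $Pn\ge2\Lambda(n+d)$ and $d'\le2(n+d)$, so in these rows
\begin{equation}\label{coeff:eq}
|i'-\lambda|\le Pn,\qquad i'\ge\lambda/2,\qquad w\le\min(Pn,Pd'),\qquad \max(\kappa,k+1)\le P .
\end{equation}

\medskip\noindent\emph{Case 1: $b\ge2$.}
Apply (\ref{interior:eq}) with indices $(a,b-2)$ at the point $(i,j+1)$. It expresses $\lambda u_{a,b}(i,j)$ through admissible values of
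\[
u_{a,b-1},\quad u_{a+1,b-2},\quad u_{a-1,b-1},\quad u_{a,b-2},\quad u_{a+1,b-3},
\]
with coefficients of size at most $Pn$, $Pd$, $P$, $P^2$, $P^2$, respectively. The last term is present only if $b\ge3$ and $j<c$, and then $\widetilde U=PT$. By (\ref{local:eq}),
\begin{equation}\label{second:eq}
\frac{W|u_{a,b}(i,j)|}{M}\lesssim\frac1{n^2}\Bigl(PnU+\frac{Pd\,U^2}{T}+PTU+P^2U^2+P^3U^2\Bigr)\lesssim\frac1P .
\end{equation}
The left side equals $1$, which is the desired contradiction.

\medskip\noindent\emph{Case 2: $b=1$.}
The calculation (\ref{second:eq}) applies to $u_{a,2}$ at every point of row $i$, and gives $T^aU^2|u_{a,2}|\lesssim M/P$ there. For every integer $t\ge1$ and every function $f$ on that row,
\[
|Yf(j)|\le 2t^{-1}\sup|f|+t\sup|Y^2f| .
\]
Taking $f=u_{a,0}(i,\cdot)$ and $t=\lceil U\sqrt P\,\rceil$ yields $1\lesssim P^{-1/2}$.

\medskip\noindent\emph{Case 3: $b=0$.}
Put
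\[
v=T^{a-1}u_{a-1,0}/M,\qquad u=TXv=T^au_{a,0}/M,
\]
so that $|u(i,j)|=1$. In the rows (\ref{window:eq}) we have $|v|,|u|\lesssim1$. In particular $1=T|Xv(i,j)|\lesssim T$, whence $d\gtrsim P^{22}$ and $n\gtrsim P^{21}$. Let
\[
D=\lfloor d/P\rfloor,\qquad r=\lceil nP^{-2}\rceil,
\]
and call the rows $i-D,\dots,i$ \emph{near}. The bounds (\ref{local:eq}) and (\ref{coeff:eq}) hold in the near rows and in the $\lfloor n/P\rfloor$ rows preceding them. We show that $u$ is small on the diagonal, then at distance at least $r$ from it, and finally in between.

\smallskip\noindent\emph{Step A: the diagonal.}
Let $i'$ be near and $t=a-1$. Applying $Z^t$ to (\ref{boundary:eq}) gives, at $(i',i')$,
\begin{align}
i'Z^tX\pi={}&tFZ^{t-1}X\pi+(2i'-1)FZ^tY\pi-2tF^2Z^{t-1}Y\pi\nonumber\\
&+(i'-\lambda)FZ^t\pi-tF^2Z^{t-1}\pi+\alpha FAZ^t\pi. \label{diag:eq}
\end{align}
By (\ref{Z:eq}), $Z^m=\sum_l\binom ml(-F)^lY^lX^{m-l}$. After this expansion, every difference in (\ref{diag:eq}) uses only columns up to $i'\le c$, so it is admissible. In (\ref{local:eq}), the first factor $Y$ contributes $1/U$ and each further one at most $1/(PT)$. Also $\sum_l\binom mlP^{-l}\le e$ for $m\le P$. Hence, at the points concerned and for $m\le t$,
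\[
|Z^m\pi|\lesssim MT^{-m},\qquad |Z^mX\pi|\lesssim MT^{-m-1},\qquad |Z^mY\pi|\lesssim MT^{-m}/U,
\]
and
\[
|Z^tX\pi-X^a\pi|\lesssim MT^{-a}\cdot PT/U .
\]
The right side of (\ref{diag:eq}) is thus $\lesssim MT^{-t}(P+n^2/U+Pn+PT)\lesssim MT^{-t}n^2/U$. Dividing by $i'\ge n^2/8$ and using (\ref{scales:eq}), we obtain
\begin{equation}\label{stepA:eq}
|u(i',i')|\lesssim PT/U\le P^{-8}.
\end{equation}

\smallskip\noindent\emph{Step B: away from the diagonal.}
Let $i_1$ be near and $j_1-i_1\ge r$. Put
\[
\omega=w(i_1,j_1),\qquad \ell=\lceil nP^{-8}\rceil,\qquad h=\lceil\omega\ell^2/\lambda\rceil .
\]
Since $r\ge dP^{-3}$, we have $\omega\ge\alpha\min(r,d)\ge dP^{-4}$, that is,
\begin{equation}\label{omega:eq}
\omega/T\ge P^{18}.
\end{equation}
By (\ref{coeff:eq}), $h\lesssim P^{-15}\min(d,n)$. Consider the box $0\le i_1-i'\le2h$, $|j'-j_1|\le3\ell$. It lies in the rows (\ref{window:eq}) and in $\{j'>i'\}$. On the box, both $j'-i'+1$ and $c-i'+1$ have relative variation $\lesssim P^{-6}$, so $|w-\omega|\lesssim P^{-6}\omega$. If $\sigma\ne0$ at a point of the box, then $w=\alpha(j'-i'+1)\gtrsim\alpha r$ there. Thus $\sigma\lesssim\omega/r$ throughout the box.

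Let $\calG_0=\lambda\Delta+\omega X$, so that $\calG_0=\calG-(i'-\lambda)Y-(w-\omega)X$. Use (\ref{interior:eq}) with indices $(a-1,0)$ and $(a-1,1)$. The differences to be bounded have order at most $k+1$ and at most two factors $Y$, so (\ref{local:eq}) applies even across the kink. With (\ref{omega:eq}) we find, on the box,
\begin{align*}
|\calG_0v|&\lesssim P^{-6}\frac\omega T+\frac{Pn}{U}+P^2\lesssim P^{-5}\frac\omega T,\\
|\calG_0Yv|&\lesssim\frac1U\Bigl(P^{-6}\frac\omega T+\frac{Pn}{U}+P^2\Bigr)+\frac{\omega}{rT}\lesssim P^{-5}\frac{\omega}{TU}.
\end{align*}
Apply Lemma~\ref{gradient:lem} to $v$ at every point of $[i_1-h,i_1]\times[j_1-1-\ell,j_1+\ell]$, and then to $Yv$ at $(i_1,j_1-1)$. This gives
\[
\lambda|\Delta v(i_1,j_1)|\lesssim\frac\lambda{\ell^2}+\Bigl(1+\frac\ell U\Bigr)P^{-5}\frac\omega T
\lesssim P^{16}+P^{-1}\frac\omega T\lesssim P^{-1}\frac\omega T .
\]
Since $\omega Xv=\calG_0v-\lambda\Delta v$, we conclude that
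\begin{equation}\label{stepB:eq}
|u(i_1,j_1)|\lesssim P^{-1}.
\end{equation}

\smallskip\noindent\emph{Step C: the layer in between.}
If $j=i$ or $j-i\ge r$, then (\ref{stepA:eq}) or (\ref{stepB:eq}) already contradicts $|u(i,j)|=1$. Otherwise start the walk with generator $\calG$ at $(i,j)$. Stop it at the first time $\tau$ at which $q=j'-i'$ equals $0$ or $r$, or the row equals $i-D$. Before $\tau$,
\[
\calG(q^2)=\lambda+i'+w+2q(i'-\lambda+w)\ge\lambda-2rPn\ge\lambda/2 ,
\]
so $\bbE\tau\le2r^2/\lambda\lesssim P^{-4}$. The row changes at rate $w\le2Pd$. Hence the walk stops in row $i-D$ with probability at most $2Pd\,\bbE\tau/D\lesssim P^{-2}$. Finally, (\ref{interior:eq}) with indices $(a,0)$ and (\ref{local:eq}) give $|\calG u|\lesssim P^2$. By Dynkin's formula, (\ref{stepA:eq}) and (\ref{stepB:eq}),
\[
1=|u(i,j)|\lesssim P^{-8}+P^{-1}+P^{-2}+P^2\,\bbE\tau\lesssim P^{-1}.
\]
This contradiction completes the proof.
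\end{proof}

\section{Least Squares Method}\label{ls:sec}
\subsection{Error in terms of the residual}
We first show that an approximate solution of the balance equations is close to $\pi$. Put $H=2^{6B+5}$.

\begin{lem}\label{hit:lem}
Let $m=\lceil\lambda\rceil$. The mean time to reach $(m,m)$ from $(i,j)$ is at most $H(1+j)$.
\end{lem}
\begin{proof}
If $V\ge0$ and $QV\le-\gamma<0$ until a set is reached, then the mean time to reach it from $x$ is at most $V(x)/\gamma$. We use this twice.

Let $\delta=\lambda-m+1\in[2^{-B},1]$, $\eta=\delta/(2c)$ and $g=(1-\eta)^{j-i}$. For $i\le m$ put $V_1=m-i+(1-\eta)g/\eta$, so that $0\le V_1\le3c/\delta$. For $i<m$,
\[
QV_1=(i-\lambda+\lambda\eta)g-\alpha s(i,j)(1-g)\le-\tfrac\delta2g-\alpha(1-g)\le-\min(\delta/2,\alpha),
\]
because $s(i,j)\ge1$ unless $g=1$. So row $m$ is reached in mean time at most $t_1=6\cdot2^{3B}$, and the mean number of jobs at that moment is at most $j+\lambda t_1$.

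The chain cannot leave $\{i\ge m\}$ without visiting $(m,m)$. On this set put $V_2=j+1_{\{i=m\}}/(2c)$. Then $QV_2\le-1/2$ for $i>m$, while $QV_2=\lambda-m-\alpha s(i,j)/(2c)$ for $i=m<j$. Hence, away from $(m,m)$,
\[
QV_2\le-\min\bigl(1/2,\ \alpha/(2c),\ c-\lambda\bigr)\le-2^{-2B-1}.
\]
The total mean time is at most $t_1+2^{2B+1}(j+1+\lambda t_1)\le H(1+j)$.
\end{proof}

\begin{lem}\label{residual:lem}
Let $p$ be a real function on $\calS$ with $\sum(1+j)|p_{i,j}|<\infty$ and $\sum p_{i,j}=1$. Then
\[
\|p-\pi\|_1\le2H\sum_{(i,j)\in\calS}(1+j)\,|(pQ)_{i,j}| .
\]
\end{lem}
\begin{proof}
Let $|f|\le1$, let $\tau$ be the hitting time in Lemma~\ref{hit:lem}, and put
\[
\psi(x)=\bbE_x\int_0^\tau(f(\xi_t)-\pi f)\,dt,
\]
where $\xi_t$ is the chain. Then $|\psi(i,j)|\le2H(1+j)$. We have $Q\psi=\pi f-f$, by conditioning on the first jump away from $(m,m)$ and by the renewal reward formula at $(m,m)$. As the rates and jumps are bounded, $pf-\pi f=-p(Q\psi)=-(pQ)\psi$. Take the supremum over $f$.
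\end{proof}

\subsection{Tail bounds}
\begin{lem}\label{tail:lem}
Let $\theta=1/(4\kappa n)$.
\begin{itemize}
\item[(a)] $\bbP(C=i)\le2^{O(B)}e^{-(\lambda-i)/n}$ for every $i$.
\item[(b)] For integers $m$ and $j$ with $\lambda<m\le c$ and $j>m$,
\[
\bbP(C<m,\ N=j)\le2^{O(B)}e^{(m-\lambda)/n-\theta(j-m)} .
\]
\item[(c)] Let $m=\min(c,\lceil\lambda\rceil+n)$ and $\theta'=\min(\theta,1-\lambda/m)$. Then
\[
\bbP(N=j)\le2^{O(B)}e^{-\theta'(j-m)/2},\qquad j\ge m .
\]
Here $\theta'\ge2^{-O(B)}$, and $\theta'=\theta$ if $c\ge\lceil\lambda\rceil+n$.
\end{itemize}
\end{lem}
\begin{proof}
Write $\nu_j=\bbP(N=j)$.

(a) By (\ref{colcut:eq}), $\nu_{j-1}\le(j/\lambda)\nu_j$, and $j/\lambda\le1-1/n$ for $j\le\lambda-n$. Hence $\nu_j\le e^{2-(\lambda-j)/n}$ for all $j$. For $i<c$, (\ref{rowcut:eq}) gives $\bbP(C=i)\le\nu_i+(c/\alpha)\nu_{i+1}$. The case $i=c$ is trivial.

(b) Let $x=1/(1-\theta)$, $y=1/(1-\theta/\alpha)$, $r=(m-i)^+$ and
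\[
V(i,j)=r\,y^r\,x^{j-m}\,1_{\{j>m\}} .
\]
Note that $x,y\le4/3$, $y\le e^{1/n}$ and $\lambda\theta^2\le\alpha/16$. For $i<m<j$ we have $s(i,j)\ge r$, so
\begin{align*}
\frac{QV}{V}&\le\lambda(x-1)-(m-r)\theta+\alpha r\Bigl(\frac{r-1}{ry}-1\Bigr)\\
&=\frac{\lambda\theta}{1-\theta}-m\theta-\frac\alpha y\le\frac{\lambda\theta^2}{1-\theta}-\frac{3\alpha}4\le-\frac\alpha2 .
\end{align*}
At all other states $V=0$, and $QV=0$ unless $j=m$. Therefore $QV\le-\alpha V/2+2\lambda c\,y^r$ on $\calS$.

We now use the following comparison theorem~\cite{GlynnZeevi}. If a chain has bounded rates and stationary distribution $\pi$, and $QV\le-f+g$ with $V,f\ge0$ and $g$ bounded, then $\pi f\le\pi g$. Together with (a), it gives $\pi V\le2^{O(B)}e^{(m-\lambda)/n}$. Since $V\ge e^{\theta(j-m)}$ for $i<m<j$, (b) follows.

(c) The last two assertions follow from $m-\lambda\ge2^{-B}$ and from $n/(\lambda+n)\ge1/(n+1)$. By (\ref{colcut:eq}),
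\[
\nu_j\le(\lambda/m)\nu_{j-1}+\bbP(C<m,\ N=j).
\]
Iterating and using (b) with $m-\lambda\le2n$, we get $\nu_j\le2^{O(B)}(j-m+1)e^{-\theta'(j-m)}$, which implies the stated bound.
\end{proof}

\subsection{Piecewise polynomial approximation}
Let
\[
L=L_0+B+\lceil\kappa\rceil+\log_2(1/\varepsilon),\qquad \Lambda=L^4,\qquad k=L^2,
\]
where $L_0$ is a sufficiently large absolute integer constant. We call a quantity \emph{negligible} if it is at most $2^{-L^2+O(L)}$.

\begin{lem}\label{reduce:lem}
Suppose that $c'=\lfloor\lambda\rfloor+\Lambda n<c$. Let $\pi'$ be the stationary distribution of the queue with $c'$ servers, extended by zero to $\calS$. Then $\|\pi-\pi'\|_1$ is negligible.
\end{lem}
\begin{proof}
On the states of the smaller chain, the two generators differ only in the setup rates in the columns $j>c'$. The difference is at most $\alpha c$, and a setup does not change $j$. Lemma~\ref{residual:lem}, and Lemma~\ref{tail:lem}(c) for the smaller queue, give
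\[
\|\pi-\pi'\|_1\le4H\alpha c\sum_{j>c'}(1+j)\sum_i\pi'_{i,j}\le2^{O(B)}e^{-(\Lambda-2)/(8\kappa)} . \qedhere
\]
\end{proof}

The algorithm begins by replacing $c$ with $\min(c,c')$. For the rest of this section we may thus assume that $c-\lambda\le\Lambda n$, so that Theorem~\ref{smooth:thm} applies. Put
\[
\rho=\lambda/c,\qquad J=c+\Lambda^2n,\qquad \Gamma=4\bigl(\Lambda(1+2\Lambda)(k+1)\bigr)^{22},
\]
and
\[
\Omega=\{(i,j)\in\calS;\ c+1-i\le2\Lambda n,\ j\le J\}.
\]

We divide $\Omega$ into cells as follows. Starting from $d=1$, cut the range of $d=c+1-i$ into consecutive blocks $\{d_0,\dots,d_0+\lfloor d_0/\Gamma\rfloor\}$. For each block, cut the columns $j<c$ into groups of $\lfloor d_0/\Gamma\rfloor+1$ consecutive values, and the columns $j\ge c$ into groups of $\lfloor n/\Gamma\rfloor+1$. Keep the nonempty intersections of these rectangles with $\Omega$.

The starting points $d_0$ grow by a factor of at least $1+1/\Gamma$, so there are $O(\Gamma L)$ blocks. A block meets fewer than $2d_0$ columns $j<c$. It therefore has $O(\Gamma)$ cells on the left of the kink and $O(\Gamma\Lambda^2)$ on the right. In total there are $L^{O(1)}$ cells.

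Let $\calV$ be the linear space of functions $p$ on $\calS$ that agree on each cell with a polynomial of total degree less than $k$, satisfy $p_{c,j}=p_{c,J}\,\rho^{j-J}$ for $j>J$, and vanish elsewhere.

\begin{lem}\label{approx:lem}
There is a $p^*\in\calV$ with $\sum p^*_{i,j}=1$ such that $\|p^*-\pi\|_1$ is negligible.
\end{lem}
\begin{proof}
Fix a cell, and use the coordinates $x=i-i_{\min}$ and $y=j_{\max}-j$, where $i_{\min}$ is its first row and $j_{\max}$ its last column. If $(x,y)$ is in the cell, then so are all integer points of $[0,x]\times[0,y]$, even when the cell is cut by the diagonal. We have $x\le h_1=d_0/\Gamma$ and $y\le h_2$, where $h_2=d_0/\Gamma$ on the left of the kink and $h_2=n/\Gamma$ on the right.

Let $\partial^{a,b}$ denote the forward difference of order $a$ in $x$ and $b$ in $y$. Put
\[
g=\pi-\sum\binom xa\binom yb\,\partial^{a,b}\pi(0,0),
\]
where the sum is over the points $(a,b)$ of the cell with $a+b<k$. Then $\partial^{a,b}g(0,0)=0$ for these $(a,b)$, and the differences of order $k$ of $g$ and $\pi$ agree.

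Let $e_l$ be the maximum of $h_1^ah_2^b|\partial^{a,b}g(x,y)|$ over $a+b=l$ and $x,y\ge0$ with $(x+a,y+b)$ in the cell, an empty maximum being zero. Summing along a monotone path from the origin to $(x,y)$ shows that $e_l\le2e_{l+1}$ for $l<k$. Up to a sign and a shift within the cell, $\partial^{a,b}$ is $X^aY^b$. Theorem~\ref{smooth:thm} and the choice of $\Gamma$ therefore give $e_k\le4^{-k}$. Hence $|g|\le2^{-k}$ on the cell. Since $|\Omega|\le2^{O(L)}$, the total error on $\Omega$ is negligible.

The rows omitted from $\Omega$ have $i\le\lambda-\Lambda n$, and their mass is negligible by Lemma~\ref{tail:lem}(a). By Lemma~\ref{tail:lem}(b) with $m=c$,
\[
\bbP(C<c,\ N\ge J)\le2^{O(L)}e^{\Lambda-\Lambda^2/(4\kappa)},
\]
which is also negligible. From (\ref{colcut:eq}),
\[
\sum_{j>J}|\pi_{c,j}-\rho\,\pi_{c,j-1}|\le2\,\bbP(C<c,\ N\ge J).
\]
Since $1/(1-\rho)\le2^{2B}$, the geometric continuation of row $c$ has negligible error too. We have found an element of $\calV$ at negligible distance from $\pi$, and we divide it by its sum.
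\end{proof}

\subsection{The algorithm}
The algorithm returns a solution $p$ of the problem
\begin{equation}\label{ls:eq}
\text{minimize }\ \sum_{(i,j)\in\calS}(pQ)_{i,j}^2\qquad\text{subject to }\ p\in\calV,\quad\sum_{(i,j)\in\calS}p_{i,j}=1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main:thm}]
We first bound the error. The sequence $\rho^j$ solves $\lambda p_{j-1}+cp_{j+1}=(\lambda+c)p_j$. Thus, for every $p\in\calV$, the residual $pQ$ is supported on the columns $j\le J+1$, which contain $2^{O(L)}$ states. For a minimizer $p$,
\[
\|pQ\|_2\le\|p^*Q\|_2\le\|(p^*-\pi)Q\|_1\le2(\lambda+c+\alpha c)\|p^*-\pi\|_1 .
\]
By Lemma~\ref{approx:lem}, $\sum(1+j)|(pQ)_{i,j}|$ is negligible. By Lemmas~\ref{residual:lem} and~\ref{reduce:lem}, so is the distance from $p$ to the stationary distribution of the original queue. For large $L_0$ this distance is at most $2^{-L}\le\varepsilon$.

It remains to solve (\ref{ls:eq}) without listing the states. The space $\calV$ is spanned by $L^{O(1)}$ functions $\varphi_l$. Each is a monomial $i^aj^b$ on one cell, continued geometrically if that cell contains $(c,J)$. The rates are affine apart from changes at $j=c$ and $j=i$, and the jumps are bounded. Hence $\varphi_lQ$ is a sum of a bounded number of terms, each a polynomial of degree at most $k$ times the indicator of a bounded set of the form
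\begin{equation}\label{polygon:eq}
\{(i,j);\ i\in I_1,\ j\in I_2,\ j-i\in I_3\},\qquad I_1,I_2,I_3\text{ intervals}.
\end{equation}
The products $(\varphi_lQ)(\varphi_{l'}Q)$ have the same form, with degree at most $2k$.

In a set (\ref{polygon:eq}), the range of $i$ splits into a bounded number of intervals on which both limits for $j$ are affine in $i$, with slope $0$ or $1$. Two applications of the formula for sums of powers then give the exact sum of a polynomial over the set. All degrees are $O(k)$ and all endpoints have $O(L)$ bits, so this takes $L^{O(1)}$ bit operations.

In this way we compute the rational numbers
\[
G_{l,l'}=\sum_{\calS}(\varphi_lQ)(\varphi_{l'}Q),\qquad g_l=\sum_{\calS}\varphi_l ,
\]
where $g_l$ may include a geometric series. Problem (\ref{ls:eq}) is to minimize $z^{\top}Gz$ subject to $g^{\top}z=1$. As $G$ is positive semidefinite and the constraint is feasible, minimizers exist. They are exactly the vectors $z$ for which the linear system $Gz=\zeta g$, $g^{\top}z=1$ holds with some scalar $\zeta$. A consistent rational linear system can be solved in time polynomial in its bit length~\cite{Edmonds}. The total cost is $L^{O(1)}$.
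\end{proof}

\section{Comparison with Other Approaches}\label{comparison:sec}
\begin{remark}
The methods of~\cite{Gandhi14,PhungDuc,Doroudi} are exact, and their operation counts do not depend on $\kappa$. The formulas of~\cite{PhungDuc} contain one square root for each of the rows $1,\dots,c-1$, so writing them down already takes order $c$ steps. Theorem~\ref{main:thm} gives up exactness. In return, when $\kappa$, $B$ and the number of digits are at most a fixed power of $\log c$, so is the running time. This time is counted in bit operations.
\end{remark}

\begin{remark}
Discarding unlikely states is not enough for such a bound. When $\lambda$ is of order $c$ and $c$ is large, the set $\Omega$ still has at least order $c$ states. The exponential saving comes from Theorem~\ref{smooth:thm}. Diffusion approximations of a fixed order, such as those developed for other models in~\cite{Braverman}, also avoid listing the states, but their error is determined by the size of the system and cannot be chosen freely.
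\end{remark}

\begin{remark}
We have not optimized the exponents, and the mesh in our proof is far too fine for practical use. However, (\ref{ls:eq}) can be solved on any mesh, and Lemma~\ref{residual:lem} turns the computed residual into a rigorous error bound, whatever the value of $\kappa$. We have not carried out numerical experiments.
\end{remark}

\section{Performance Measures}\label{measures:sec}
Let $S=s(C,N)$ be the number of servers in setup. By Little's law, $\bbE[C]=\lambda$ and the mean waiting time is $\bbE[N-C]/\lambda$. The switching rate is $\alpha\bbE[S]$. With nonnegative rational unit costs $C_a$, $C_s$ and $C_{sw}$ for activity, setup and switching, the total power consumption considered in~\cite{PhungDuc} is
\[
C_a\lambda+(C_s+\alpha C_{sw})\,\bbE[S].
\]
All these measures are covered by the case $r=1$ of the next result.

\begin{cor}\label{measures:cor}
Under the assumptions of Theorem~\ref{main:thm}, let $r\ge1$ be an integer. The moments $\bbE[N^r]$, $\bbE[(N-C)^r]$ and $\bbE[S^r]$ can be computed with relative error $\varepsilon$ in $(B+\kappa+r+\log(1/\varepsilon))^{O(1)}$ bit operations. The probability of any set (\ref{polygon:eq}) whose finite endpoints have $O(B)$ bits can be computed with absolute error $\varepsilon$ within the bound of Theorem~\ref{main:thm}.
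\end{cor}
\begin{proof}
Run the algorithm with accuracy $\varepsilon'$, and let $L$ be the corresponding parameter. Sums of $p$ times a polynomial over a set (\ref{polygon:eq}) are evaluated on the cells as in the proof of Theorem~\ref{main:thm}. On the geometric tail they have closed forms, in which high powers of the ratio are computed to the required accuracy by repeated squaring. Taking $\varepsilon'=\varepsilon/2$ proves the claim about probabilities.

Each of the three moments is $\pi f$ for a function with $0\le f\le(1+j)^r$ that is polynomial on $\{j\le c\}$ and on $\{j>c\}$. We have $\|p\|_1\le2$, $J\le2^{O(B)}L^8$, and the ratio of the tail of $p$ is at most $1-2^{-2B}$. With Lemma~\ref{tail:lem}(c), this gives
\[
\sum(1+j)^{2r}(|p_{i,j}|+\pi_{i,j})\le(rL2^B)^{O(r)} .
\]
By the Cauchy--Schwarz inequality, $|pf-\pi f|\le\sqrt{\varepsilon'}\,(rL2^B)^{O(r)}$.

Each moment is at least $\bbE[S]$. With $m=\lceil\lambda\rceil$, (\ref{rowcut:eq}) gives $\alpha\bbE[S]\ge\pi_{m,m}$. The renewal reward formula and Lemma~\ref{hit:lem} give
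\[
\pi_{m,m}\ge\frac1{1+(\lambda+m)H(m+2)} .
\]
Thus each moment is at least $2^{-O(B)}$. It suffices to take $\log(1/\varepsilon')$ polynomial in $B+\kappa+r+\log(1/\varepsilon)$.
\end{proof}

\section{Conclusion and future works}\label{conclusion:sec}
We have bounded the finite differences of all orders of the stationary distribution of the M/M/$c$/Setup queue. For fixed service and setup rates, these bounds show that the queue can be solved to any accuracy in time polynomial in the input length and the number of digits, with $c$ written in binary and at any rational load below one.

Two restrictions remain. The running time is polynomial in $\kappa$, and we do not know whether $\kappa$ can be replaced by $\log\kappa$. Individual probabilities are obtained with absolute error, so those that are exponentially small in $c$ are not resolved in polylogarithmic time. It would also be interesting to prove an analogue of Theorem~\ref{smooth:thm} for phase-type service times, where the number of relevant states grows as a higher power of $c$.

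\end{document}
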